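\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dkl}[2]{D_{\mathrm{KL}}\!\left(#1\,\middle\|\,#2\right)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries Following the Average: A Short Proof of Consistency for Social Learning with Shared Interpretations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A conversation can change which hypothesis a person favors, and it can also change what she expects to see under each hypothesis. Rodr\'iguez Farr\'es and Cerquides model these two effects with two networks. Their main theorem says that, almost surely, every agent discards each suboptimal hypothesis at an explicit exponential rate.

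We give a short proof of the full theorem. It applies one elementary lemma twice, once to each network: if bounded opinions are repeatedly averaged, up to a vanishing error, and their weighted mean converges, then every opinion converges to the same limit. The proof solves neither recursion and uses no Perron-Frobenius estimate. Its only probabilistic input is that the frequency of each signal converges to its probability.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two people can read the same report and draw opposite conclusions, because they disagree about what each of the competing explanations predicts. If they talk, they may move toward each other on the conclusion, on the predictions, or on both. Rodr\'iguez Farr\'es and Cerquides \cite{RC} build this distinction into non-Bayesian social learning. Their agents pool beliefs over one network, pool likelihood models, called interpretations, over another, and process private signals by Bayes' rule.

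The main result of that paper is a consistency theorem \cite[Theorem~5.4]{RC}. It gives each hypothesis a score and shows that belief in a suboptimal hypothesis vanishes exponentially, at a rate equal to its distance from the best score. The examples there in which sharing interpretations reverses, rescues or corrupts learning all rest on it. Its proof solves the interpretation dynamics in closed form, writes the current beliefs as a matrix-weighted sum of all past evidence, and controls that sum with a spectral estimate and a strong law for non-identically distributed variables.

We prove the same theorem from three observations. First, agents who keep averaging bounded numbers, up to a vanishing error, all follow their weighted mean whenever it converges (Lemma~\ref{lem:follow}). Indeed, their largest long-run distance $R$ from its limit satisfies $R\le(1-\delta)R$ for some $\delta>0$. Second, the log-ratios of the interpretations are averaged exactly, and their mean is constant. Third, the log-ratios of the beliefs, once divided by time, are averaged up to an error of order $1/t$, and their mean is essentially a sample average of the evidence. The same lemma therefore settles both channels. The complete argument takes about a page.

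\paragraph{A running example.}
We borrow the vaccination example of \cite{RC}, in which two communities judge a vaccine from hospital admissions. It is set up in Section~\ref{subsec:example}, and we use it to show what the weighted mean is in each channel. The proofs do not depend on it.

\section{Related work}

The argument draws on two literatures.

\paragraph{Social learning and distributed hypothesis testing.}
Repeated averaging of opinions goes back to DeGroot \cite{DeGroot}. It was combined with Bayesian updates in \cite{JMST}, and the log-linear rule was axiomatized in \cite{MTJ}. For fixed likelihoods, exponential concentration of beliefs was established in \cite{SRJ,NOU,LJS} and extended to weakly connected and randomized networks in \cite{MBSS,IKTS}. The book \cite{MBS} gives a general account. The customary proof iterates the belief recursion back to time zero and analyzes the matrix products that multiply past signals, as in \cite[Appendix~A]{MBSS}. The proof in \cite{RC}, the only one we know for shared interpretations, adapts this scheme from \cite{NOU}. We take from \cite{RC} the model, both limit theorems, and the log-ratio coordinates that make the two updates linear.

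\paragraph{Consensus under perturbations.}
The tools we use in place of that scheme are classical. Subtracting a rank-one matrix from a positive power of a stochastic matrix is Doeblin's device, familiar from the convergence theorem for Markov chains \cite[Theorem~4.9]{LP}. That consensus survives vanishing perturbations is well known in distributed optimization, see for instance \cite[Lemma~1]{NO}, and Lemma~\ref{lem:follow} is a qualitative form of this principle. Comparing each agent with a centralized observer is the approach of \cite{SRJ}. Time-normalized statistics appear in running consensus \cite{BMMW} and in the large deviations analysis of \cite{Bajovic}. Our contribution is to show that the qualitative principle, with a direct proof of a few lines, is all that either channel of \cite{RC} requires.

\paragraph{Roadmap.}
Section~\ref{sec:model} states the lemma and recalls the model. Section~\ref{sec:likelihood} applies the lemma to interpretations and Section~\ref{sec:beliefs} applies it to beliefs. Section~\ref{sec:discussion} compares the proof with the original one, and Section~\ref{sec:conclusions} concludes. All proofs are in Appendix~\ref{app:proofs}.

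\section{Model}\label{sec:model}

\subsection{Notation and preliminaries}

Let $\one$ be the all-ones vector in $\R^n$ and let $\|\bm v\|:=\max_i|v_i|$. A nonnegative matrix $Q$ whose rows all sum to $\sigma$ satisfies $\|Q\bm v\|\le\sigma\|\bm v\|$, and it is row-stochastic if $\sigma=1$. It is primitive if one of its powers has only positive entries, which is the same as being irreducible and aperiodic. For distributions $p,q$ on a finite set, with $q$ positive, $\Dkl{p}{q}:=\sum_sp(s)\log(p(s)/q(s))$, where $0\log0=0$.

The following lemma is the only place where connectivity is used.

\begin{lemma}[Following the average]\label{lem:follow}
Let $M\in\R^{n\times n}$ be row-stochastic and primitive, and let $\pi$ be a probability vector. If a bounded sequence $(\bm v_t)$ in $\R^n$ satisfies
\begin{equation*}
  \text{\emph{(i)}}\quad \bm v_t-M\bm v_{t-1}\to\bm 0
  \qquad\text{and}\qquad
  \text{\emph{(ii)}}\quad \pi^\top\bm v_t\to c,
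\end{equation*}
then $\bm v_t\to c\one$.
\end{lemma}

Intuitively, after a fixed number of rounds everyone has heard from everyone, so a fixed share of each opinion has been replaced by the weighted mean. No deviation from the mean can persist.

\subsection{Agents, signals, and standing assumptions}

The agents form the set $N=\{1,\dots,n\}$, and the sets $\Theta$ of hypotheses and $S$ of signals are finite. Agent $i$ receives i.i.d.\ signals $\omega_{i1},\omega_{i2},\dots$ with law $f_i$ on $S$. At time $t$ it holds a belief $\mu_{i,t}$, which is a distribution on $\Theta$, and for each $\theta$ an interpretation $l_{i,t}(\cdot\mid\theta)$, which is a distribution on $S$. Beliefs travel over a network with weights $A=[a_{ij}]$ and interpretations over one with weights $A'=[a'_{ij}]$.

\begin{assumption}[Standing assumptions]\label{ass:standing}
\leavevmode
\begin{enumerate}
  \item[(A1)] Both $A$ and $A'$ are primitive row-stochastic matrices. Their stationary distributions are the probability vectors $\pi^A$ and $\pi^{A'}$ with $\pi^{A\top}A=\pi^{A\top}$ and $\pi^{A'\top}A'=\pi^{A'\top}$.
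  \item[(A2)] All initial values $\mu_{i,0}(\theta)$ and $l_{i,0}(s\mid\theta)$ are positive.
\end{enumerate}
\end{assumption}

In \cite{RC} the laws $f_i$ also have full support and the signals are independent across agents. We need neither condition.

We cite one result, the strong law of large numbers for i.i.d.\ signals \cite[Theorem~2.4.1]{Durrett}: almost surely,
\begin{equation}
  \frac1t\,\#\{1\le\tau\le t:\ \omega_{i\tau}=s\}\longrightarrow f_i(s)
  \qquad\text{for all }i\in N,\ s\in S.
  \label{eq:freq}
\end{equation}

\subsection{The update rule}

In period $t\ge1$, agent $i$ pools interpretations, pools beliefs, and then applies Bayes' rule to its new signal:
\begin{align}
  l_{i,t}(s\mid\theta)&\propto\prod_{j}l_{j,t-1}(s\mid\theta)^{a'_{ij}},\tag{S1}\label{eq:S1}\\
  \hat\mu_{i,t}(\theta)&\propto\prod_{j}\mu_{j,t-1}(\theta)^{a_{ij}},\tag{S2}\label{eq:S2}\\
  \mu_{i,t}(\theta)&\propto l_{i,t}(\omega_{it}\mid\theta)\,\hat\mu_{i,t}(\theta).\tag{S3}\label{eq:S3}
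\end{align}
The first line is normalized over $s$ and the other two over $\theta$. By (A2), all these probabilities remain positive.

\subsection{A running example: two communities and a vaccine}\label{subsec:example}

Two communities consider whether a vaccine is effective ($\theta_E$) or not ($\theta_{NE}$). A signal records whether a severe case is unvaccinated ($\mathsf u$) or vaccinated ($\mathsf v$). Table~\ref{tab:example} lists the values chosen in \cite{RC}.

\begin{table}[ht]
  \centering
  \begin{tabular}{lccccc}
    \toprule
    & $f_i(\mathsf u)$ & $l_{i,0}(\mathsf u\mid\theta_E)$ & $l_{i,0}(\mathsf u\mid\theta_{NE})$ & $\pi^A_i$ & $\pi^{A'}_i$\\
    \midrule
    Community 1 & $0.3$ & $0.7$ & $0.3$ & $3/8$ & $1/10$\\
    Community 2 & $0.7$ & $0.95$ & $0.2$ & $5/8$ & $9/10$\\
    \bottomrule
  \end{tabular}
  \caption{Data, initial interpretations and influence weights in the running example.}
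  \label{tab:example}
\end{table}

\section{Likelihood Dynamics: Exact Averaging}\label{sec:likelihood}

Under \eqref{eq:S1}, the log-odds that the agents assign to one signal against another are averaged by $A'$. Their $\pi^{A'}$-weighted mean never changes, and this conserved quantity identifies the limit.

\begin{definition}[Consensus interpretation]\label{def:lstar}
For $\theta\in\Theta$, let $l^*(\cdot\mid\theta)$ be the positive distribution on $S$ given by
\begin{equation}
  l^*(s\mid\theta)\propto\prod_j l_{j,0}(s\mid\theta)^{\pi^{A'}_j}.
  \label{eq:lstar}
\end{equation}
\end{definition}

\begin{theorem}[Consensus of interpretations]\label{thm:interp}
Under Assumption~\ref{ass:standing}, $l_{i,t}(s\mid\theta)\to l^*(s\mid\theta)$ for all $i\in N$, $s\in S$ and $\theta\in\Theta$.
\end{theorem}

This is the qualitative part of \cite[Theorem~4.4]{RC}. The speed of convergence plays no role in what follows, although it is easy to recover (Remark~\ref{rem:rate}).

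\paragraph{In the running example.}
Under $\theta_E$, the initial log-odds of $\mathsf u$ against $\mathsf v$ are $\log(7/3)$ and $\log19$. Their weighted mean stays at about $2.73$ forever, so both communities converge to that value and $l^*(\mathsf u\mid\theta_E)\approx0.94$. Under $\theta_{NE}$ the mean is about $-1.33$, which gives $l^*(\mathsf u\mid\theta_{NE})\approx0.21$.

\section{Belief Dynamics: Approximate Averaging and Consistency}\label{sec:beliefs}

Beliefs receive new evidence in every period, so their log-odds are not simply averaged. After dividing by $t$, however, a single period's evidence is negligible and Lemma~\ref{lem:follow} applies again. The limit is expressed through the following score.

\begin{definition}[Group confidence and optimal hypotheses]\label{def:C}
The group confidence of $\theta$ is
\begin{equation}
  C(\theta):=-\sum_i\pi^A_i\,\Dkl{f_i}{l^*(\cdot\mid\theta)}.
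  \label{eq:C}
\end{equation}
Its maximum over $\Theta$ is denoted by $C^*$, and its set of maximizers by $\Theta^*$.
\end{definition}

\begin{theorem}[Consistency {\cite[Theorem~5.4]{RC}}]\label{thm:main}
Under Assumption~\ref{ass:standing}, almost surely, for every $i\in N$ and all $\theta_v,\theta_w\in\Theta$,
\begin{equation}
  \frac1t\log\frac{\mu_{i,t}(\theta_v)}{\mu_{i,t}(\theta_w)}\longrightarrow C(\theta_v)-C(\theta_w).
  \label{eq:rate}
\end{equation}
In particular, for $\theta_v\notin\Theta^*$ and $\theta_w\in\Theta^*$ the limit is $C(\theta_v)-C^*<0$, and $\mu_{i,t}(\theta_v)\to0$.
\end{theorem}

In words, pooling beliefs leaves the $\pi^A$-weighted mean of the log-odds untouched. That mean simply adds up the population's evidence, as a single Bayesian observer would, and each agent inherits its growth rate. Ties among optimal hypotheses are allowed. When the optimum is unique, every agent's belief in it tends to one.

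\paragraph{In the running example.}
Read through $l^*$, a signal of Community~1 changes the log-odds of $\theta_E$ against $\theta_{NE}$ by about $-1.34$ on average, and a signal of Community~2 by about $0.28$. The weighted mean therefore moves by about $\frac38(-1.34)+\frac58(0.28)\approx-0.33$ per period. Both communities follow it and reject $\theta_E$, at the rate computed in \cite{RC}.

\section{Discussion}\label{sec:discussion}

\paragraph{What the proof removes}
Once the belief recursion is unrolled, one must control $t$ different powers of $A$, each acting on the evidence of a different period. Lemma~\ref{lem:follow} looks back only a fixed number of periods, during which the normalized evidence is negligible. The long history enters only through a scalar mean, where no matrix appears. Table~\ref{tab:compare} lists the resulting savings. We do not invoke the consistency theorem for fixed likelihoods, or even the convergence of $A^t$. The one result we do cite cannot be avoided, since with one agent and two signals \eqref{eq:rate} already implies \eqref{eq:freq}.

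\begin{table}[ht]
  \centering
  \small
  \begin{tabular}{@{}p{0.15\textwidth}p{0.46\textwidth}p{0.31\textwidth}@{}}
    \toprule
    & Proof in \cite{RC} & Proof in Appendix~\ref{app:proofs}\\
    \midrule
    Networks & Perron-Frobenius theorem, Gelfand's formula, summable mixing errors & One positive matrix power\\[3pt]
    Interpretations & Closed form by induction, then estimates for numerators, normalizers and quotients & Lemma~\ref{lem:follow}\\[3pt]
    Beliefs & Unrolled recursion and a Ces\`aro lemma for the matrix-weighted sum & Lemma~\ref{lem:follow} again\\[3pt]
    Randomness & Time-varying drift, fluctuations, Kolmogorov's variance criterion & Signal frequencies \eqref{eq:freq}\\
    \bottomrule
  \end{tabular}
  \caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
  \label{tab:compare}
\end{table}

\paragraph{What else it covers}
The proof works on each signal path that satisfies \eqref{eq:freq}, however that path was generated. It also uses nothing about the interpretations except that they are positive and have positive limits. If agent $i$ has its own limit $l_i^*$, the same lines prove \eqref{eq:rate} with $l_i^*$ in the $i$-th term of \eqref{eq:C}: the function $\lambda$ in the proof just acquires an index $i$. This includes the belief-only benchmark $A'=I$ of \cite{RC}, where $l_i^*=l_{i,0}$.

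\paragraph{Limitations}
The argument gives no finite-time guarantees of the kind proved for fixed likelihoods in \cite{SRJ,NOU}. It also needs the aperiodicity assumed in \cite{RC}. If $M$ swaps two agents and $\pi=(\frac12,\frac12)^\top$, then $\bm v_t=(-1)^t(1,-1)^\top$ satisfies (i) and (ii) of Lemma~\ref{lem:follow} and does not converge. Periodic networks with fixed likelihoods are treated in \cite{LJS}.

\section{Conclusions}\label{sec:conclusions}

Agreement on interpretations and concentration of beliefs are two instances of one fact about averaging. In each channel the influence-weighted mean of the log-odds can be computed directly, and every agent follows it. For interpretations the mean is constant, which yields $l^*$. For beliefs it grows at a rate given by the law of large numbers, which yields the consistency theorem with its exact exponent.

\appendix

\section{Proofs}\label{app:proofs}

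\subsection{Proof for Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:follow}]
Since $M\one=\one$ and $\pi^\top\one=1$, we may subtract $c\one$ from every $\bm v_t$ and assume $c=0$. Fix $k$ such that $M^k$ has positive entries, and let $\delta>0$ be the smallest of them. The matrix $Q:=M^k-\delta\one\pi^\top$ is nonnegative and its rows sum to $1-\delta$. Using (i) $k$ times and then (ii),
\begin{equation*}
  \bm v_{t+k}=M^k\bm v_t+o(1)=Q\bm v_t+o(1).
\end{equation*}
Hence the finite number $R:=\limsup_t\|\bm v_t\|$ satisfies $R\le(1-\delta)R$, so $R=0$.
\end{proof}

\subsection{Proof for Section~\ref{sec:likelihood}}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
Fix $\theta$ and omit it from the notation. For $s,s'\in S$, let $\bm r_t$ have entries $\log\bigl(l_{i,t}(s')/l_{i,t}(s)\bigr)$. By \eqref{eq:S1}, $\bm r_t=A'\bm r_{t-1}$. Thus $\|\bm r_t\|\le\|\bm r_0\|$ and, by stationarity and \eqref{eq:lstar},
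\begin{equation*}
  \pi^{A'\top}\bm r_t=\pi^{A'\top}\bm r_0=\log\bigl(l^*(s')/l^*(s)\bigr).
\end{equation*}
Lemma~\ref{lem:follow} gives $l_{i,t}(s')/l_{i,t}(s)\to l^*(s')/l^*(s)$. Summing over $s'$ gives $1/l_{i,t}(s)\to1/l^*(s)$.
\end{proof}

\subsection{Proof for Section~\ref{sec:beliefs}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a signal path on which \eqref{eq:freq} holds, fix $\theta_v,\theta_w$, and put
\begin{equation*}
  \phi_{i,t}:=\log\frac{\mu_{i,t}(\theta_v)}{\mu_{i,t}(\theta_w)},\qquad
  x_{i,t}:=\log\frac{l_{i,t}(\omega_{it}\mid\theta_v)}{l_{i,t}(\omega_{it}\mid\theta_w)},\qquad
  \lambda(s):=\log\frac{l^*(s\mid\theta_v)}{l^*(s\mid\theta_w)}.
\end{equation*}
By \eqref{eq:S2} and \eqref{eq:S3},
\begin{equation}
  \bm\phi_t=A\bm\phi_{t-1}+\bm x_t.
  \label{eq:rec}
\end{equation}
Since $S$ is finite and $l^*$ is positive, Theorem~\ref{thm:interp} gives $x_{i,t}=\lambda(\omega_{it})+o(1)$. In particular $(\bm x_t)$ is bounded. We check the hypotheses of Lemma~\ref{lem:follow} for $\bm v_t:=\bm\phi_t/t$, with $M=A$ and $\pi=\pi^A$.

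\emph{Boundedness and (i).} By \eqref{eq:rec}, $\|\bm\phi_t\|\le\|\bm\phi_{t-1}\|+\|\bm x_t\|$, so $(\bm v_t)$ is bounded. By \eqref{eq:rec} again,
\begin{equation*}
  \bm v_t-A\bm v_{t-1}=\frac{\bm x_t-A\bm v_{t-1}}{t}\longrightarrow\bm 0.
\end{equation*}

\emph{Condition (ii).} By \eqref{eq:rec} and stationarity, $\pi^{A\top}\bm\phi_t=\pi^{A\top}\bm\phi_{t-1}+\sum_i\pi^A_i\lambda(\omega_{it})+o(1)$. Summing over time, dividing by $t$, and using \eqref{eq:freq} and \eqref{eq:C},
\begin{equation*}
  \pi^{A\top}\bm v_t
  =\sum_i\pi^A_i\,\frac1t\sum_{\tau=1}^t\lambda(\omega_{i\tau})+o(1)
  \longrightarrow\sum_i\pi^A_i\sum_sf_i(s)\lambda(s)
  =C(\theta_v)-C(\theta_w).
\end{equation*}

Lemma~\ref{lem:follow} now gives \eqref{eq:rate}. If $\theta_v\notin\Theta^*$ and $\theta_w\in\Theta^*$, the limit is negative, and so $\mu_{i,t}(\theta_v)\le e^{\phi_{i,t}}\to0$.
\end{proof}

\begin{remark}[Speed of the interpretation consensus]\label{rem:rate}
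Nothing above uses the geometric rate of \cite[Theorem~4.4]{RC}. To recover it, apply the spectral observation of \cite[Appendix~A]{RC} to the vector $\bm r_t$ in the proof of Theorem~\ref{thm:interp}. With $c:=\pi^{A'\top}\bm r_0$, we have $\bm r_t-c\one=A'^{\,t}(\bm r_0-c\one)$. The vector $\bm r_0-c\one$ lies in the invariant subspace $\ker\pi^{A'\top}$, on which the spectral radius of $A'$ is its second-largest eigenvalue modulus $\rho$. Hence $\|\bm r_t-c\one\|=O(\hat\rho^{\,t})$ for every $\hat\rho\in(\rho,1)$, and also for $\hat\rho=\rho$ if $A'$ is diagonalizable. Exponentiating, summing over $s'$ and inverting are Lipschitz operations near the limit, so $|l_{i,t}(s\mid\theta)-l^*(s\mid\theta)|=O(\hat\rho^{\,t})$ as well.
\end{remark}

\end{document}
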